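\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{Definition}{\bf Definition}
\newtheorem{rem}{\bf Remark}

\title{Optimal $L_p$-gain exponents of static feedbacks for single-input systems subject to the standard input saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract} Consider $\dot x=Ax+b\sigma(u)$, where $(A,b)$ is a controllable single-input pair with purely imaginary spectrum and $\sigma$ is the standard saturation. Let $\nu$ be the size of the largest Jordan block of $A$, so that $\nu=n$ for the $n$-th integrator. Static feedbacks with finite $L_p$-gain from an input-additive disturbance to the state are known. We determine how far that result can be pushed, gains being measured from the zero initial state. If the measured state is also perturbed, the gain function of every static feedback, continuous or not, is at least $c\,\delta^{(\nu p+1)/(p+1)}$ along a sequence of disturbance sizes $\delta\to\infty$. One globally Lipschitz feedback attains this order for all $p\in[1,\infty]$. With exact measurements, the same exponent is optimal among globally Lipschitz feedbacks. For the $n$-th integrator with exact measurements and feedbacks whose gradient is $O(|x|^\alpha)$, $0\le\alpha\le 1-1/n$, the optimal exponent is $(np+1)/((1+n\alpha)p+1)$. Finite gain therefore becomes possible exactly at $\alpha=1-1/n$. Finally, for the $n$-th integrator with $n\ge3$, no continuous piecewise affine feedback with finitely many pieces keeps the state bounded under all bounded input-additive disturbances.

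\section{Introduction}

This paper is about the limits of static feedback for the control system
\begin{equation}\label{sys}
(\Sigma)\qquad \dot x=Ax+b\,\sigma(u),\qquad x\in\R^n,\quad u\in\R .
\end{equation}
Throughout, the pair $(A,b)$ is controllable, all eigenvalues of $A$ lie on the imaginary axis, and $\sigma$ is a saturation function. We call $\nu$ the size of the largest Jordan block of $A$. The main example is the $n$-th integrator, where $A$ is the nilpotent Jordan block $J_n$, $b=e_n$ and $\nu=n$.

A static feedback $u=k(x)$ is tested on the perturbed system
\begin{equation}\label{pert}
\dot x=Ax+b\,\sigma\big(k(x+w)+d\big),
\end{equation}
where $d$ is an \emph{internal disturbance} and $w$ is a \emph{measurement error}. Its gain function gives the largest $L_p$-norm of a trajectory starting at the origin, in terms of a bound $\delta$ on the $L_p$-norm of the disturbances. The feedback has \emph{finite gain} if this function is bounded by a multiple of $\delta$.

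For $\nu=1$, Liu, Chitour and Sontag \cite{LCS} proved that a linear feedback has finite gain for every $p$. Linear feedbacks lose this property on the double integrator, and Chitour \cite{Chi} determined the growth of the gain functions of the basic linear feedback in that case. For the $n$-th integrator with $n\ge3$, linear feedbacks do not even stabilize, by the theorem of Fuller \cite{Fu} and Sussmann and Yang \cite{SY}. Global stabilization is then obtained with nested saturations \cite{Teel,SSY}, or with the scheduled feedbacks of Megretski \cite{Meg}. Starting from the latter, Saberi, Hou and Stoorvogel \cite{SHS} obtained an arbitrarily small finite gain from $d$ to $x$, when $w=0$.

The feedback of \cite{SHS} is defined implicitly. Chitour, Harmouche and Laghrouche \cite{CHL} looked for one that is easier to implement, and gave an explicit finite-gain feedback for the $n$-th integrator, again for $w=0$. It is discontinuous, and it is steep: its slope along the $x_n$-axis has order $|x|^{2n-3}$. They also point out that nested saturations do not withstand internal disturbances for $n\ge3$, and that Megretski's feedback cannot be precomputed on finitely many regions. Three questions follow. Can the finite-gain property be extended to measurement errors? How steep must a finite-gain feedback be? Can a feedback with finitely many affine pieces do the job?

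We answer these questions with bounds that hold for all feedbacks in the class considered. For the standard saturation the answers are as follows.
\begin{itemize}
\item With measurement errors, the smallest growth exponent of the gain function, over all static feedbacks, is $(\nu p+1)/(p+1)$, read as $\nu$ for $p=\infty$. A globally Lipschitz feedback attains it (Theorem~\ref{th-main}).
\item Without measurement errors, the same exponent is optimal among globally Lipschitz feedbacks. For the $n$-th integrator we find the optimal exponent for every growth rate $|x|^\alpha$ of the gradient, $0\le\alpha\le1-1/n$ (Theorem~\ref{th-slope}). The least rate compatible with finite gain is $|x|^{1-1/n}$.
\item For the $n$-th integrator with $n\ge3$, every continuous piecewise affine feedback with finitely many pieces has an unbounded response to some bounded internal disturbance (Theorem~\ref{th-pwa}).
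\end{itemize}
In particular, we obtain a converse to \cite{LCS} for $(\Sigma)$: a globally Lipschitz feedback has finite gain only if $\nu=1$, in which case a linear one already does.

The exponent has a simple origin. An error of size $R$ can hide from the feedback the coordinate along $b$, as long as that coordinate is smaller than $R$. The closed loop then no longer contracts volume, and the disturbances can make it expand. We show that they need only act during a total time of order $R$ to push the state out of a region of scale $R$, however long they must wait between actions. This costs $R^{1+1/p}$ in $L_p$-norm. Because the input is bounded, the state then has size $R^\nu$ during a time of order $R$, and its norm is at least of order $R^{\nu+1/p}$.

Volume arguments are familiar from Rantzer's density functions \cite{Ran} and from lower bounds on invariance entropy \cite{CK}. Freeman \cite{Fre} showed by an example that measurement errors can defeat every continuous static feedback of a nonlinear system. Local lower bounds on the size of stabilizing feedbacks are derived from Brockett's condition in \cite{CJ}. The feedbacks in our upper bounds are variants of those of \cite{Meg,SHS}, written with the parametric Lyapunov equation of \cite{ZDL}. What we add on that side is the choice of the scaling factor and the estimates that match the lower bounds. To our knowledge, the lower bounds are the first on these gain functions that go beyond particular families of feedbacks.

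We treat one input and memoryless time-invariant feedbacks only. For finite $p$, the sharp lower bounds require $\sigma$ to be constant near $\pm\infty$. For other saturations, such as $\tanh$ or $\arctan$, we prove the sharp lower bounds for $p=\infty$. For finite $p$ we then prove only that finite gain fails when $\nu\ge2$, with measurement errors or with a globally Lipschitz feedback.

\section{Notations and main definitions}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $e_1,\dots,e_n$ for the canonical basis, and $s(v)=v/\max(1,|v|)$ for the standard saturation. The norms of $L_p(I)$ and $L_p(\R_+)$ are $\|\cdot\|_{p,I}$ and $\|\cdot\|_p$. For $p=\infty$, a power with exponent $1/p$ equals $1$. Unless stated otherwise, the positive constants $c,C$ depend only on $A$, $b$, $\sigma$, $p$ and on the exponent $\alpha$ introduced below. They may change from line to line.

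\begin{Definition}
An \emph{$S$-function} is a locally Lipschitz function $\sigma:\R\to\R$ with limits $\pm1$ at $\pm\infty$ such that, for some constants $0<a_1\le1\le a_2$,
\[
a_1\min(|v|,1)\le\sign(v)\,\sigma(v)\le a_2\min(|v|,1),\qquad v\ne0 .
\]
It is \emph{flat} if there is $\beta>0$ such that $\sigma(v)=\sign(v)$ for $|v|\ge\beta$.
\end{Definition}

Up to a rescaling of $b$, this class contains the $S$-functions of \cite{CHL}. The standard saturation is flat. From now on $\sigma$ is an $S$-function.

\begin{Definition}
A \emph{feedback} is any function $k:\R^n\to\R$ with $k(0)=0$. A \emph{trajectory} of \eqref{pert} is a locally absolutely continuous function satisfying \eqref{pert} almost everywhere, for some measurable $d$ and $w$. For $p\in[1,\infty]$, the \emph{gain function} of $k$ is
\[
G_p(\delta)=\sup\big\{\|x\|_p:\ x\text{ is a trajectory on }\R_+,\ x(0)=0,\ \|d\|_p+\|w\|_p\le\delta\big\}\in[0,\infty].
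\]
The \emph{internal gain function} $G_p^0$ is defined in the same way with $w=0$. A gain function is said to be \emph{of finite gain} $\gamma$ if it is at most $\gamma\delta$ for all $\delta$.
\end{Definition}

For $p=\infty$ we thus use the second of the two conventions in \cite[Definition 3]{CHL}, the one with zero initial state. We call $k$ \emph{stabilizing} if the origin is globally asymptotically stable for $d=0$, $w=0$.

If $k$ is continuous, a trajectory for the pair $(d,w)$ is also a trajectory for the pair $(\tilde d,0)$, where
\begin{equation}\label{absorb}
\tilde d=d+k(x+w)-k(x).
\end{equation}
Hence $G_p(\delta)\le G_p^0(\max(1,L)\delta)$ if $k$ is globally $L$-Lipschitz. More generally, we consider locally Lipschitz feedbacks such that
\begin{equation}\label{slope}
|\nabla k(x)|\le L(1+|x|)^\alpha\ \text{ a.e.},\qquad L>0,\quad 0\le\alpha\le1-1/\nu .
\end{equation}
We set
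\[
q=1+\nu\alpha\in[1,\nu],\qquad \theta_p(\alpha)=\frac{\nu+1/p}{q+1/p},\qquad \theta_p=\theta_p(0).
\]

We next fix coordinates. Trajectories of \eqref{pert} solve the linear system
\begin{equation}\label{lin}
\dot x=Ax+bv,\qquad |v|\le a_2 .
\end{equation}
Two controllable single-input pairs with the same characteristic polynomial are similar. So there is a basis of complex linear forms $z_{\lambda,j}$, where $\lambda$ is an eigenvalue and $j$ runs from $1$ to its multiplicity, in which \eqref{lin} reads
\begin{equation}\label{jordan}
\dot z_{\lambda,1}=\lambda z_{\lambda,1}+v,\qquad \dot z_{\lambda,j}=\lambda z_{\lambda,j}+z_{\lambda,j-1}\quad(j\ge2).
\end{equation}
Fix an eigenvalue $\lambda_*$ of multiplicity $\nu$. The form $\operatorname{Re}z_{\lambda_*,1}$ equals $1$ at $b$. After a real linear change of coordinates, which only affects constants, we may therefore assume
\[
b=e_n,\qquad x_n=\operatorname{Re}z_{\lambda_*,1}.
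\]
For the $n$-th integrator no change is needed. We write $x=(x',x_n)$ and set
\[
B_R=\{x:\ |x_n|<R,\ |x|<R^\nu\}.
\]
Note that $\operatorname{tr}A=0$. By controllability, we can fix an open ball $E_0$, centered at $0$ and of radius less than $1/2$, with the following property. Each of its points is reached from $0$ at time $1$ by a trajectory of \eqref{lin} with $|v|\le a_1$ and $|x|<1$.

The next two lemmas are proved in the Appendix. The first is an interpolation inequality. The second says that the disturbances can imitate convex combinations of control values, whatever the regularity of $k$.

\begin{lemma}\label{lem-int}
If $x$ solves \eqref{lin} on an interval $I$ of length $M\ge1$, then
\[
\sup_I|x|\le C\big(M^{-1/p}\|x\|_{p,I}+M^\nu\big),\qquad
\sup_I|x_n|\le C\big(M^{1-\nu-1/p}\|x\|_{p,I}+M\big).
\]
\end{lemma}

\begin{lemma}\label{lem-chat}
Let $k$ be a feedback, let $\bar x$ solve \eqref{lin} on $[0,T]$ with control $v$ and $\bar x(0)=0$, and let $\mathcal A\subset[0,T]$ be measurable. Assume the following.
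\begin{itemize}
\item[(a)] On $\mathcal A$, one has $v(t)=\sum_i\mu_i(t)\sigma(k(y_i)+d_i)$ for finitely many fixed pairs $(y_i,d_i)$ and measurable convex weights $\mu_i$. Moreover $|d_i|\le D$, and $|y_i-\bar x(t)|\le\rho(t)$ whenever $\mu_i(t)>0$.
\item[(b)] For a.e.\ $t\notin\mathcal A$, one has $\sigma(k(y))=v(t)$ for all $y$ with $|y-\bar x(t)|\le1$.
\end{itemize}
Then \eqref{pert} has a trajectory on $[0,T]$ with $x(0)=0$ and
\[
|x-\bar x|\le1,\qquad |d|\le D\,\mathbf 1_{\mathcal A},\qquad |w|\le(1+\rho)\mathbf 1_{\mathcal A}.
\]
Furthermore, every trajectory on $[0,T]$ extends to $\R_+$ with $d=0$ on $(T,\infty)$ and $\|w\|_{p,(T,\infty)}\le1$. If $k$ is continuous, one can take $w=0$ there.
\end{lemma}

Set $D_0=\max(1,2\beta)$ if $\sigma$ is flat and $D_0=1$ otherwise. Our lower bounds on gain exponents all go through the following notion.

\begin{Definition}
Let $R\ge2$ and $\tau\in[1,\infty]$. An \emph{$(R,\tau)$-escape} of $k$ is a trajectory of \eqref{pert} on some interval $[0,T]$ such that
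\[
x(0)=0,\qquad x(T)\notin B_{R/2},\qquad |x|\le R^\nu+1,\qquad |d|\le D_0,\qquad |w|\le8R,
\]
and such that $d$ and $w$ vanish outside a set of measure at most $\tau$.
\end{Definition}

No bound is imposed on $T$. Observe that a point within distance $1$ of the complement of $B_R$ lies outside $B_{R/2}$.

\begin{lemma}\label{lem-esc}
Suppose that $k$ has an $(R,\tau)$-escape with $R\ge C$, and that $\tau<\infty$ if $p<\infty$. Then
\[
G_p\big(CR\,\tau^{1/p}\big)\ge cR^{\nu+1/p}.
\]
If $k$ also satisfies \eqref{slope}, then $G_p^0\big(C(1+LR^q)\tau^{1/p}\big)\ge cR^{\nu+1/p}$.
\end{lemma}

{\bf Proof.} Extend the trajectory to $\R_+$ by Lemma~\ref{lem-chat}, so that $\|d\|_p+\|w\|_p\le CR\tau^{1/p}$. Either $|x_n(T)|\ge R/2$ or $|x(T)|\ge(R/2)^\nu$. Apply Lemma~\ref{lem-int} on $[T,T+\eta R]$, with $\eta$ a small constant. In both cases we get $\|x\|_p\ge cR^{\nu+1/p}$.

Under \eqref{slope}, extend with $w=0$ and use \eqref{absorb}. On $[0,T]$, the segment from $x$ to $x+w$ lies in the region $1+|y|\le10R^\nu$. Hence $|\tilde d|\le D_0+CLR^{1+\nu\alpha}$, and $\tilde d$ vanishes outside a set of measure at most $\tau$. \qed

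\section{Preliminary lower bound for arbitrary saturations}

We first let the disturbances act at all times. This settles the case $p=\infty$ and excludes finite gain when $\nu\ge2$.

\begin{proposition}\label{prop-inf}
For every feedback $k$ there is a solution $\bar x$ of \eqref{lin} on $\R_+$, with $\bar x(0)=0$ and $|\bar x(t)|\to\infty$, which has the following property. For every $T>0$, Eq.~\eqref{pert} has a trajectory on $[0,T]$ with
\[
x(0)=0,\qquad |x-\bar x|\le1,\qquad |d|\le1,\qquad |w|\le2+|\bar x_n| .
\]
In particular, $k$ has an $(R,\infty)$-escape for every $R\ge2$.
\end{proposition}

{\bf Proof.} Take a smooth locally finite partition of unity $(\chi_j)_{j\ge0}$ on the hyperplane $\{x_n=0\}$. We require that $\chi_j$ vanish outside the unit ball centered at a point $y_j$ of that hyperplane, that $y_0=0$, and that $\chi_0>0$ on the ball of radius $1/2$. Set
\[
g(x)=a_1\chi_0(x')\tanh x_n+\sum_{j\ge1}\chi_j(x')\,\sigma(k(y_j)),\qquad F(x)=Ax+e_ng(x).
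\]
The field $F$ is smooth and complete. Its divergence $a_1\chi_0(x')/\cosh^2x_n$ is nonnegative, and it is positive on the closure of $E_0$. By Liouville's formula, the time-one map $\Phi$ of $F$ has Jacobian at least $1$ everywhere, and at least $1+\eta$ on $E_0$ for some $\eta>0$.

For $j\ge1$, let $H_j$ be the set of points of $E_0$ whose first return to $E_0$ under $\Phi$ occurs at step $j$. Since $\Phi$ is injective, the sets $\Phi^j(H_j)$ are disjoint subsets of $E_0$. Thus $(1+\eta)\sum_j|H_j|\le|E_0|$, and the set $H$ of points of $E_0$ that never return has positive measure. The sets $\Phi^j(H)$, $j\ge0$, are disjoint. So for every ball $K$,
\[
\sum_{j\ge0}\big|\{x\in H:\Phi^j(x)\in K\}\big|\le\sum_{j\ge0}|\Phi^j(H)\cap K|\le|K| .
\]
By the Borel--Cantelli lemma, $|\Phi^j(x)|\to\infty$ for almost every $x\in H$. As $F$ has linear growth, the whole forward orbit of such a point tends to infinity.

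Let $\bar x$ go from $0$ to such a point during $[0,1]$, as in the definition of $E_0$, and then follow $F$. Every number in $[-a_1,a_1]$ is a convex combination of $\sigma(k(0)+1)$ and $\sigma(k(0)-1)$. Lemma~\ref{lem-chat} therefore applies with $\mathcal A=[0,T]$, $D=1$ and $\rho=1+|\bar x_n|$. To obtain an escape, take for $T$ the first time at which $\bar x$ leaves $B_R$. \qed

\begin{theorem}\label{th-pre}
Let $\sigma$ be any $S$-function and $k$ any feedback.
\begin{itemize}
\item[(i)] $G_\infty(\delta)\ge c\,\delta^\nu$ for all $\delta\ge C$.
\item[(ii)] If $\nu\ge2$, then $\limsup_{\delta\to\infty}G_p(\delta)/\delta=\infty$ for every $p\in[1,\infty]$.
\end{itemize}
\end{theorem}

{\bf Proof.} Item (i) follows from Proposition~\ref{prop-inf} and Lemma~\ref{lem-esc}, and it gives (ii) for $p=\infty$.

Let $p<\infty$ and suppose that (ii) fails. Since $G_p$ is nondecreasing, $G_p(\delta)\le\gamma(1+\delta)$ for some $\gamma$ and all $\delta$. Apply this to the trajectories of Proposition~\ref{prop-inf}, extended by Lemma~\ref{lem-chat}. For $T\ge1$ we obtain
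\[
\|\bar x\|_{p,[0,T]}\le\gamma\|\bar x_n\|_{p,[0,T]}+(1+5\gamma)T^{1/p}.
\]
Let $T$ be a multiple of $M\ge1$, and use Lemma~\ref{lem-int} on consecutive intervals of length $M$. This gives
\[
\|\bar x_n\|_{p,[0,T]}\le C\big(M^{1-\nu}\|\bar x\|_{p,[0,T]}+MT^{1/p}\big).
\]
Since $\nu\ge2$, we can fix $M$ with $C\gamma M^{1-\nu}\le1/2$. Then $\|\bar x\|_{p,[0,T]}=O(T^{1/p})$, which contradicts $|\bar x(t)|\to\infty$. \qed

\section{The optimal gain exponent}

Proposition~\ref{prop-inf} says nothing on how long the disturbances must act, and for finite $p$ this is what determines the exponent. The main result of the paper is the following.

\begin{theorem}\label{th-main}
Let $\theta_p=(\nu p+1)/(p+1)$ for finite $p$, and $\theta_\infty=\nu$.
\begin{itemize}
\item[(i)] Assume that $\sigma$ is flat or that $p=\infty$. Then every feedback $k$ satisfies
\[
\limsup_{\delta\to\infty}\frac{G_p(\delta)}{\delta^{\theta_p}}\ge c,
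\qquad\text{and}\qquad
G_p(\delta)\ge c\Big(\frac{\delta}{(\log\delta)^{1/p}}\Big)^{\theta_p}\ \text{ for all }\delta\ge C,
\]
with constants independent of $k$.
\item[(ii)] For every $S$-function there is a globally Lipschitz stabilizing feedback such that, for all $p\in[1,\infty]$ and $\delta\ge0$,
\[
G_p(\delta)\le C\big(\delta+\delta^{\theta_p}\big).
\]
\end{itemize}
\end{theorem}

\begin{rem}
Item (i) applies in particular to the finite-gain feedbacks of \cite{SHS,CHL}. For finite $p$, we do not know whether the logarithm can be removed from the bound that holds at every large $\delta$. It has no effect on the exponent.
\end{rem}

The theorem rests on two propositions. The first does not involve $p$.

\begin{proposition}\label{prop-pump}
Let $\sigma$ be flat. There is $\Lambda$, depending only on $A,b,\sigma$, such that every feedback has
\begin{itemize}
\item[(a)] an $(R,\Lambda R\log R)$-escape for every $R\ge2$;
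\item[(b)] an $(R,\Lambda R)$-escape for arbitrarily large values of $R$.
\end{itemize}
\end{proposition}

To state the second, define for $r\ge1$
\[
W(r)=\int_0^\infty e^{-t/r}e^{-At}bb^Te^{-A^Tt}\,dt,\qquad P(r)=W(r)^{-1}.
\]
Set $\varepsilon=2a_1/\sqrt n$ and
\begin{equation}\label{feed}
\begin{gathered}
r(x)=\min\{r\ge1:\ x^TP(r)x\le\varepsilon^2r\},\qquad \omega(x)=b^TP(r(x))x,\\
k_\alpha(x)=-a_1^{-1}(1+|x|)^\alpha\,r(x)\,\omega(x).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop-up}
Let $\sigma$ be any $S$-function. Assume that $\alpha=0$, or that $(\Sigma)$ is the $n$-th integrator and $0\le\alpha\le1-1/n$. Then $k_\alpha$ is stabilizing and satisfies \eqref{slope} for some $L$. For all $p\in[1,\infty]$ and $\delta\ge0$, its internal gain function satisfies
\[
G_p^0(\delta)\le C\big(\delta+\delta^{\theta_p(\alpha)}\big).
\]
\end{proposition}

{\bf Proof of Proposition~\ref{prop-pump}.} We build a vector field that the disturbances can impose on the closed loop, and whose divergence is $1/(2R)$ wherever they have to act. The time during which they act is then paid back as growth of volume.

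\emph{Step 1: admissible trajectories.} Let
\[
\Omega_+=\{k>-\beta\},\qquad \Omega_-=\{k<\beta\}.
\]
These sets cover $\R^n$ and both contain $0$. For $y\in\Omega_\pm$ we have $\sigma(k(y)\pm2\beta)=\pm1$.

Consider a solution $\bar x$ of \eqref{lin} on $[0,T]$ with $\bar x(0)=0$ and $|v|\le1$. We call it \emph{$(R,\tau)$-admissible} if there is a set $\mathcal A\subset[0,T]$ of measure at most $\tau$ such that
\begin{itemize}
\item $\dist(\bar x(t),\Omega_+)\le6R$ and $\dist(\bar x(t),\Omega_-)\le6R$ for $t\in\mathcal A$;
\item condition (b) of Lemma~\ref{lem-chat} holds outside $\mathcal A$.
\end{itemize}
This property is preserved when $R$ or $\tau$ is increased, and when the trajectory is stopped earlier. Every point of $E_0$ is the endpoint of a $(2,1)$-admissible trajectory.

By compactness, there are finite subsets of $\Omega_+$ and $\Omega_-$ that come within $7R$ of every point $\bar x(t)$, $t\in\mathcal A$. Since $v(t)$ is a convex combination of $1$ and $-1$, Lemma~\ref{lem-chat} applies with $D=2\beta$ and $\rho=7R$. Stopping at the first exit from $B_R$, we conclude:
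\begin{equation}\label{adm}
\text{if an $(R,\tau)$-admissible trajectory leaves $B_R$, then $k$ has an $(R,\tau)$-escape.}
\end{equation}

\emph{Step 2: the vector field.} Let $R\ge2$, and let $N_\pm\subset\R^{n-1}$ be the image of $\Omega_\pm\cap\{|x_n|\le2R\}$ under $x\mapsto x'$. Define
\[
h_R(x')=\dist(x',N_-)-\dist(x',N_+),\qquad Z_R=\{x:\ |h_R(x')+x_n|\le2R\},
\]
\[
F_R(x)=Ax+e_n\,s\Big(\frac{h_R(x')+x_n}{2R}\Big).
\]
The field $F_R$ is globally Lipschitz, and
\begin{equation}\label{div}
\operatorname{div}F_R=\frac1{2R}\mathbf 1_{Z_R}\quad\text{outside the null set }\partial Z_R .
\end{equation}
Since $N_+\cup N_-=\R^{n-1}$, one of the two distances in $h_R$ vanishes, and $|h_R|$ is the larger one. Hence $|h_R(x')|\le|x'|$, and $|h_R|$ is nonincreasing in $R$. Moreover $|h_R|\le3R$ on $Z_R\cap B_R$. It follows that
\begin{equation}\label{nest}
E_0\subset Z_R,\qquad Z_R\cap B_R\subset Z_{2R}.
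\end{equation}

If $x\in B_R\cap Z_R$, then $\dist(x',N_\pm)\le3R$, and therefore $\dist(x,\Omega_\pm)\le6R$.

Suppose now that $x\in B_R\setminus Z_R$, say $h_R(x')+x_n>2R$. The control in $F_R(x)$ is $1$, and $\dist(x',N_-)>R$. Every $y$ with $|y-x|\le1$ has $|y_n|\le2R$ and $y'\notin N_-$. So $k(y)\ge\beta$ and $\sigma(k(y))=1$. The other sign is symmetric.

Thus an $(R,\tau)$-admissible trajectory can be prolonged along $F_R$ as long as it stays in $B_R$. The only change is that $\tau$ increases by the time spent in $Z_R$.

\emph{Step 3: growth of volume.} Let $\Phi_t$ be the flow of $F_R$, and set
\[
\ell_t(x)=\int_0^t\mathbf 1_{Z_R}(\Phi_\xi(x))\,d\xi .
\]
For an open set $E$ and $\Delta>0$, define
\[
E^{R,\Delta}=\{\Phi_t(x):\ x\in E,\ t\ge0,\ \ell_t(x)<\Delta\}.
\]
We prove in the Appendix that $E^{R,\Delta}$ is open and that, if it is bounded,
\begin{equation}\label{vol}
|E^{R,\Delta}\cap Z_R|\ge\tfrac12\,e^{\Delta/(4R)}\,|E\cap Z_R| .
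\end{equation}
Suppose that $k$ has no $(R,\tau+\Delta)$-escape and that $E\subset B_R$ consists of endpoints of $(R,\tau)$-admissible trajectories. By Step 2 and \eqref{adm}, the set $E^{R,\Delta}$ then lies in $B_R$ and consists of endpoints of $(R,\tau+\Delta)$-admissible trajectories. In particular \eqref{vol} applies.

\emph{Step 4: conclusion.} Suppose that (a) fails for some $R\ge2$. Apply Step 3 with $E=E_0$, $\tau=1$ and $\Delta=\Lambda R\log R-1$. We get
\[
cR^{\Lambda/4}|E_0|\le|B_R|\le CR^{n\nu},
\]
with $c,C$ independent of $\Lambda$. For $\Lambda$ large, this is false for every $R\ge2$.

Suppose that (b) fails. Then there is $R_0\ge2$ such that $k$ has no $(R_j,\Lambda R_j)$-escape for $R_j=2^jR_0$, $j\ge0$. Starting from $E_0$, set
\[
E_{j+1}=E_j^{R_{j+1},\,\Lambda R_j}.
\]
By Step 3 and induction, $E_j$ is an open subset of $B_{R_j}$ that consists of endpoints of $(R_j,\Lambda R_j)$-admissible trajectories. By \eqref{vol} and \eqref{nest},
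\[
|E_{j+1}\cap Z_{R_{j+1}}|\ge\tfrac12e^{\Lambda/8}|E_j\cap Z_{R_{j+1}}|\ge\tfrac12e^{\Lambda/8}|E_j\cap Z_{R_j}| .
\]
Hence $(\frac12e^{\Lambda/8})^j|E_0|\le CR_0^{n\nu}2^{jn\nu}$ for all $j$. This is false as soon as $e^{\Lambda/8}>2^{n\nu+1}$. \qed

\medskip
{\bf Proof of Proposition~\ref{prop-up}.} Differentiating the integrand of $W$ in $t$ gives $AW+WA^T+W/r=bb^T$. Multiplying by $P$, and taking traces for the second identity, we get
\begin{equation}\label{ric}
A^TP+PA=Pbb^TP-P/r,\qquad b^TPb=n/r .
\end{equation}
We prove in the Appendix that, for $r\ge1$,
\begin{equation}\label{gram}
cr\,Id\le W(r)\le Cr^{2\nu-1}Id,\qquad 0\le-P'(r)\le CP(r)/r .
\end{equation}

\emph{Step 1: regularity.} By \eqref{gram}, $r(\cdot)$ is well defined and continuous. It equals $1$ on the ellipsoid $\mathcal V=\{x^TP(1)x\le\varepsilon^2\}$. Outside $\mathcal V$ it is the unique solution of $x^TP(r)x=\varepsilon^2r$. The Cauchy--Schwarz inequality, \eqref{ric} and \eqref{gram} give
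\[
|\omega|\le2a_1,\qquad |Px|\le C,\qquad |Pb|\le C/r,\qquad |b^TP'x|\le C/r ,
\]
where $P$ and $P'$ are evaluated at $r=r(x)$. Outside $\mathcal V$, the implicit function theorem gives
\begin{equation}\label{gradr}
\nabla r=2Px/\vartheta,\qquad \vartheta=\varepsilon^2-x^TP'x\in[\varepsilon^2,C\varepsilon^2].
\end{equation}
So $|\nabla r|\le C$ and $|\nabla\omega|\le C/r$ there. The function $r\omega$ is continuous, is linear on $\mathcal V$, and has bounded gradient outside. It is therefore globally Lipschitz and $|r\omega|\le C|x|$. This implies \eqref{slope}.

\emph{Step 2: a differential inequality.} Define $U(x)=\varepsilon^{-1}(x^TP(1)x)^{1/2}$ on $\mathcal V$ and $U(x)=r(x)$ outside. This function is Lipschitz and positive definite, and by \eqref{gram}
\begin{equation}\label{xU}
|x|\le C\max(U,U^\nu).
\end{equation}
Consider a trajectory with $w=0$. Its control is $v=\sigma(-\Gamma\omega+d)$, where $\Gamma=a_1^{-1}(1+|x|)^\alpha r$. By \eqref{ric},
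\[
2x^TP\dot x=-x^TPx/r+\omega^2+2\omega v .
\]
If $\Gamma|\omega|\ge2|d|$ and $\omega\neq0$, then
\[
-\sign(\omega)v\ge a_1\min(\Gamma|\omega|/2,1)\ge|\omega|/2 .
\]
So $\omega^2+2\omega v\le0$ whenever $\Gamma|\omega|\ge2|d|$. Otherwise $|\omega|\le C\min(1,|d|/\Gamma)$ and $|v|\le C\min(1,|d|)$, so that $\omega^2+2\omega v\le C|\omega|\min(1,|d|)$. Using \eqref{gradr} outside $\mathcal V$ and $|\omega|\le CU$ inside, we obtain, almost everywhere,
\begin{equation}\label{dU}
\dot U\le-cU+C|d|\ \text{ if }U\le1,\qquad \dot U\le-c+C\min(1,|d|/\Gamma)\ \text{ if }U>1 .
\end{equation}
The case $U=1$ is covered because both $U$ and $x^TP(1)x$ have zero derivative at almost every such time. The same computation shows that $|\dot U|\le C_1$ for a constant $C_1$. Taking $d=0$ in \eqref{dU} shows that $k_\alpha$ is stabilizing.

From now on $x(0)=0$. For $0<\eta\le2^{-\nu}$, define a set of bad times by $\mathcal B=\emptyset$ if $\alpha=0$, and by
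\[
\mathcal B=\{t:\ 1+|x(t)|<\eta\,U(t)^\nu\}\quad\text{if }\alpha>0 .
\]
On $\mathcal B$ we have $U>2$. Outside $\mathcal B$ we have $\Gamma\ge\eta^\alpha U^q$ when $U>1$. Hence
\begin{equation}\label{dU2}
\dot U\le-c\min(U,1)+C\,\mathbf 1_{\mathcal B}+C\eta^{-\alpha}\frac{|d|}{\max(1,U)^q},
\end{equation}
with $c,C$ independent of $\eta$.

If $U(t)=\varrho\ge2$, set $I_t=[t-\varrho/(2C_1),t]$. Since $U(0)=0$ and $|\dot U|\le C_1$, this interval lies in $\R_+$, and $\varrho/2\le U\le3\varrho/2$ on it. We prove in the Appendix that
\begin{equation}\label{bad}
|\mathcal B\cap I_t|\le m(\eta)|I_t|,\qquad \lim_{\eta\to0}m(\eta)=0,
\end{equation}
with $m$ independent of the trajectory and of $t$.

\emph{Step 3: the gains.} Set $Y=\max(U,U^q)$, and let $\|d\|_p\le\delta$.

Let $p<\infty$ and $T>0$. We cover $\mathcal B\cap[0,T]$ by intervals $I_t\subset[0,T]$ with disjoint interiors, taking each time for $t$ the supremum of the part not yet covered. Their lengths are at least $1/C_1$, so finitely many suffice. By \eqref{bad},
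\[
\int_{\mathcal B\cap[0,T]}Y^p\le3^{qp}m(\eta)\int_0^TY^p .
\]
Multiply \eqref{dU2} by $Y^{p-1}\max(1,U)^q$, which is a function of $U$ not smaller than $U^{qp}$, and integrate over $[0,T]$. For $\eta$ fixed small enough, the term in $\mathcal B$ is absorbed, and
\[
\frac{U(T)^{qp+1}}{qp+1}+c\int_0^TY^p\le C\int_0^T|d|\,Y^{p-1}.
\]
H\"older's inequality yields
\begin{equation}\label{YU}
\|Y\|_p\le C\delta,\qquad \|U\|_\infty\le C\delta^{1/(q+1/p)} .
\end{equation}

These bounds also hold for $p=\infty$. If $U$ never reaches $2$, then $\mathcal B$ is empty. In that case \eqref{dU2} gives $\dot U\le0$ wherever $Y\ge C\delta$, and so $Y\le C\delta$. Otherwise, let $t$ be the first time at which $U$ reaches a given level $\varrho\ge2$. Integrating \eqref{dU2} over $I_t$, with $\eta$ fixed small enough, gives
\[
0\le|I_t|\big(-c+C\delta\varrho^{-q}\big).
\]
So $\varrho^q\le C\delta$ for every such level, which proves \eqref{YU}.

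Finally, \eqref{xU} gives $|x|\le CY(1+U^{\nu-q})$. By \eqref{YU},
\[
\|x\|_p\le C\delta\big(1+\delta^{(\nu-q)/(q+1/p)}\big)=C\big(\delta+\delta^{\theta_p(\alpha)}\big).
\]
\qed

\medskip
{\bf Proof of Theorem~\ref{th-main}.} For $p=\infty$, Item (i) is Theorem~\ref{th-pre}(i). Let $p<\infty$ and let $\sigma$ be flat. Proposition~\ref{prop-pump}(b) and Lemma~\ref{lem-esc} give
\[
G_p(CR^{1+1/p})\ge cR^{\nu+1/p}
\]
for arbitrarily large $R$. This is the first inequality. Proposition~\ref{prop-pump}(a) gives
\[
G_p\big(CR^{1+1/p}(\log R)^{1/p}\big)\ge cR^{\nu+1/p}
\]
for all large $R$. Choose $R$ so that the argument of $G_p$ equals $\delta$. Then $R\le\delta$ for $\delta$ large, and the second inequality follows.

For Item (ii), take $k=k_0$ in \eqref{feed}. It is globally Lipschitz, so the bound follows from Proposition~\ref{prop-up} and \eqref{absorb}. \qed

\section{$L_p$-stabilization with internal disturbances only}

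We now return to the setting of \cite{SHS,CHL}, where $w=0$ and finite gain is achievable. The preceding results show what it requires of the feedback.

\begin{theorem}\label{th-slope}
Let $0\le\alpha\le1-1/\nu$ and $p\in[1,\infty]$.
\begin{itemize}
\item[(i)] Assume that $\sigma$ is flat or that $p=\infty$. Every locally Lipschitz feedback satisfying \eqref{slope} has
\[
\limsup_{\delta\to\infty}\frac{G_p^0(\delta)}{(\delta/L)^{\theta_p(\alpha)}}\ge c,\qquad
\theta_p(\alpha)=\frac{\nu+1/p}{1+\nu\alpha+1/p},
\]
with $c$ independent of $k$ and $L$.
\item[(ii)] If $\alpha=0$, or if $(\Sigma)$ is the $n$-th integrator, this exponent is attained by the stabilizing feedback $k_\alpha$, for every $S$-function and all $p$ at once.
\end{itemize}
\end{theorem}

{\bf Proof.} Use Lemma~\ref{lem-esc} together with Proposition~\ref{prop-pump}(b), or with Proposition~\ref{prop-inf} if $p=\infty$. For arbitrarily large $R$, which we may take with $LR^q\ge1$, we obtain
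\[
G_p^0(CLR^{q+1/p})\ge cR^{\nu+1/p}.
\]
This is (i). Item (ii) is Proposition~\ref{prop-up}. \qed

\begin{corollary}\label{cor}
Let $p\in[1,\infty]$.
\begin{itemize}
\item[(i)] For any $S$-function, the following are equivalent: $\nu=1$; some feedback has $G_p$ of finite gain; some globally Lipschitz feedback has $G_p^0$ of finite gain.
\item[(ii)] Consider the $n$-th integrator, with $\sigma$ flat or $p=\infty$, and let $\alpha\ge0$. There is a locally Lipschitz feedback with $|\nabla k|\le L(1+|x|)^\alpha$ for some $L$ and with $G^0_p$ of finite gain if and only if $\alpha\ge1-1/n$. For $\alpha=1-1/n$, the gain $\gamma$ of any such feedback satisfies $\gamma L\ge c$.
\end{itemize}
\end{corollary}

{\bf Proof.} Item (i) follows from Theorem~\ref{th-pre}(ii), Theorem~\ref{th-main}(ii) and \eqref{absorb}. Item (ii) follows from Theorem~\ref{th-slope}, since $\theta_p(\alpha)>1$ for $\alpha<1-1/n$ and $\theta_p(1-1/n)=1$. \qed

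\begin{rem}
The growth $|x|^{2n-3}$ of the slope in \cite{CHL} can thus be lowered to $|x|^{1-1/n}$, and no further. At that rate, an arbitrarily small gain forces an arbitrarily large constant $L$. The feedbacks $k_\alpha$ are defined implicitly. They serve to show that the bounds are sharp, and we do not claim that they are as easy to implement as the feedback of \cite{CHL}.
\end{rem}

A continuous piecewise affine feedback with finitely many pieces is globally Lipschitz, so Theorem~\ref{th-slope} applies to it. For long chains it does much worse than that bound.

\begin{theorem}\label{th-pwa}
Consider the $n$-th integrator with $n\ge3$ and any $S$-function. Let $k$ be a continuous feedback that is affine on each of finitely many polyhedra covering $\R^n$. Then there is a bounded $d$ such that the trajectory of \eqref{pert} with $w=0$ and $x(0)=0$ is unbounded.
\end{theorem}

{\bf Proof.} The function $k$ is globally Lipschitz, and $\xi\mapsto k(\xi e_1)$ is affine near $+\infty$ and near $-\infty$. Let $\kappa_+$ and $\kappa_-$ be its slopes there. In this proof constants may depend on $k$, and $\hat x=(x_2,\dots,x_n)$.

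A control $v$ with $|v|\le a_1$ can be written $v=\sigma(\tilde v)$ with $\tilde v$ measurable and $|\tilde v|\le1$. It is therefore produced by $d=\tilde v-k(x)$, which is bounded as long as $k(x(t))$ is bounded.

Suppose that $\kappa_+=0$, the case $\kappa_-=0$ being symmetric. Take a smooth function $y$ that vanishes near $t=0$ and equals $t$ for $t\ge1$. For small $\eta>0$, the curve $x=\eta(y,\dot y,\dots,y^{(n-1)})$ is an unbounded solution of \eqref{lin} with $|v|\le a_1$. It stays at bounded distance from the half-line $\R_+e_1$, so $k$ is bounded along it, and we are done.

Every point can be reached from $0$ in finite time with $|v|\le a_1$, as one sees by dilating $E_0$. In the remaining cases it is thus enough to find one unbounded trajectory with $d=0$.

Suppose that $\kappa_+>0$, the case $\kappa_->0$ being symmetric. There is $C_2$ such that $k(x)\ge1$ whenever $x_1\ge C_2(1+|\hat x|)$. Start at $\xi e_1$. As long as that inequality holds, we have
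\[
x_1\ge\xi+a_1t^n/n!,\qquad |\hat x|\le C(1+t^{n-1}).
\]
For $\xi$ large the inequality therefore holds forever, and $x_1\to\infty$.

Finally, suppose that $\kappa_+<0$ and $\kappa_-<0$. Then
\begin{equation}\label{relay}
-\sign(x_1)k(x)\ge c|x_1|-C(1+|\hat x|).
\end{equation}
At large scale the closed loop is the relay system $x_1^{(n)}=-\sign(x_1)$, whose instability for $n\ge3$ is the mechanism behind the theorem of \cite{Fu,SY}. We prove in the Appendix that \eqref{relay} implies the existence of an unbounded trajectory. \qed

\begin{rem}
Theorem~\ref{th-pwa} extends the observation of \cite{CHL} on nested saturations, for $p=\infty$, to all sums and compositions of affine maps, standard saturations and rectified linear units. Some of these feedbacks are stabilizing \cite{Teel}. The assumption $n\ge3$ is needed, since a linear feedback is $L_\infty$-stabilizing for the double integrator \cite{Chi}.
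\end{rem}

\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem-int} and \ref{lem-chat}}

For Lemma~\ref{lem-int}, set $f(t)=e^{-\lambda t}z_{\lambda,j}(x(t))$. By \eqref{jordan}, and because $\lambda$ is imaginary, $|f^{(i)}|=|z_{\lambda,j-i}(x)|$ for $i<j$, and $|f^{(j)}|\le a_2$. Let $\pi$ be the Taylor polynomial of $f$ of degree $j-1$ at an endpoint of $I$. Then $|f^{(i)}-\pi^{(i)}|\le a_2M^{j-i}$ on $I$. Equivalence of norms on polynomials, after rescaling $I$, gives
\[
\sup_I|\pi^{(i)}|\le CM^{-i-1/p}\|\pi\|_{p,I}.
\]
Hence
\[
\sup_I|f^{(i)}|\le C\big(M^{-i-1/p}\|x\|_{p,I}+M^{j-i}\big).
\]
Taking $i=0$ and all pairs $(\lambda,j)$ gives the first inequality. Taking $\lambda=\lambda_*$, $j=\nu$ and $i=\nu-1$ gives the second.

For Lemma~\ref{lem-chat}, take a grid of step $h$ on $[0,T]$. Cut $\mathcal A$ into finitely many measurable pieces, each contained in one cell of the grid, on which the set $\{i:\mu_i(t)>0\}$ is constant. Split each piece $Q$ into measurable subsets $Q_i$ with $|Q_i|=\int_Q\mu_i$. Define
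\[
\tilde v=\sigma(k(y_i)+d_i)\ \text{ on }Q_i,\qquad \tilde v=v\ \text{ outside }\mathcal A,
\]
and let $x$ solve \eqref{lin} with control $\tilde v$ and $x(0)=0$. The primitive of $\tilde v-v$ vanishes at the grid points, so it is uniformly $O(h)$. An integration by parts in the variation of constants formula gives $|x-\bar x|\le1$ for $h$ small. Set $d=d_i$ and $w=y_i-x$ on $Q_i$, and $d=0$, $w=0$ outside $\mathcal A$. By (a) and (b), $x$ is a trajectory of \eqref{pert} with the stated bounds.

To extend a trajectory beyond $T$, choose times $T=t_0<t_1<\cdots$ tending to infinity. On $[t_j,t_{j+1})$, use the constant control $\sigma(k(x(t_j)))$. This corresponds to $d=0$ and $w(t)=x(t_j)-x(t)$. On each bounded interval, $|\dot x|$ has a bound that does not depend on the $t_j$. So they can be chosen with $|w(t)|\le e^{T-t}$. If $k$ is continuous, Peano's theorem and the boundedness of $\sigma$ give an extension with $w=0$.

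\subsection{Proof of Eq.~\eqref{vol}}

Write $Z=Z_R$, $\kappa=1/(2R)$ and $E'=E^{R,\Delta}$. By \eqref{div}, Liouville's formula reads
\begin{equation}\label{liou}
\int f(x)\,dx=\int f(\Phi_t(x))\,e^{\kappa\ell_t(x)}\,dx\qquad\text{for Borel }f\ge0 .
\end{equation}
For the Lipschitz field $F_R$ it follows from the smooth case by mollification. Indeed the maps $\Phi_t$ are bi-Lipschitz, so almost every orbit spends zero time in the null set $\partial Z$.

Define
\[
S(y)=\inf\{\ell_t(x):\ x\in E,\ t\ge0,\ \Phi_t(x)=y\}\in[0,\infty].
\]
Since $Z$ is closed, $\ell_t$ is upper semicontinuous by Fatou's lemma. Therefore
\[
\{S<a\}=\bigcup_{t\ge0}\Phi_t\big(E\cap\{\ell_t<a\}\big)
\]
is open for every $a$. In particular $S$ is Borel and $E'=\{S<\Delta\}$ is open. Also $S=0$ on $E$, and $S(\Phi_t(x))\le S(x)+\ell_t(x)$.

Let $\phi(a)=\max(e^{-\kappa a/2}-e^{-\kappa\Delta/2},0)$, which is nonincreasing and Lipschitz on $\R_+$. If $E'$ is bounded, $\phi\circ S$ is integrable, and \eqref{liou} gives
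\[
\int_{E'}\Big[\phi(S+\ell_t)\,e^{\kappa\ell_t}-\phi(S)\Big]dx\le0 .
\]
Divide by $t$ and let $t\to0$. The integrand stays bounded, and $\ell_t(x)=t\,\mathbf 1_Z(x)$ for small $t$ when $x\notin\partial Z$. By dominated convergence,
\[
0\ge\int_{E'\cap Z}\big(\phi'(S)+\kappa\phi(S)\big)
=\kappa\int_{E'\cap Z}\Big(\tfrac12e^{-\kappa S/2}-e^{-\kappa\Delta/2}\Big).
\]
Since $E\subset E'$ and $S=0$ on $E$, we get $\frac12|E\cap Z|\le e^{-\kappa\Delta/2}|E'\cap Z|$. This is \eqref{vol}.

\subsection{Proofs of Eqs.~\eqref{gram} and \eqref{bad}}

In the coordinates \eqref{jordan}, the vector $e^{-At}b$ has entries $e^{-\lambda t}(-t)^{j-1}/(j-1)!$. Substitute $t=r\xi$ in the definition of $W(r)$. In these coordinates $W(r)$ becomes the Hermitian matrix $\Theta_r\mathcal G(r)\Theta_r$. Here $\Theta_r$ is diagonal with entries $r^{j-1/2}$, and $\mathcal G(r)$ is the Gram matrix in $L_2(\R_+,e^{-\xi}d\xi)$ of the functions
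\[
e^{-\lambda r\xi}(-\xi)^{j-1}/(j-1)! .
\]
The matrix $\mathcal G(r)$ is positive definite and continuous in $r$. Its diagonal blocks, one for each $\lambda$, do not depend on $r$. The other blocks tend to zero as $r\to\infty$, by the Riemann--Lebesgue lemma. So $c\,Id\le\mathcal G(r)\le C\,Id$ for $r\ge1$.

This gives the bounds on $W$, and also $W(2r)\le CW(r)$. From $\xi e^{-\xi}\le e^{-\xi/2}$ we get $0\le rW'(r)\le W(2r)$. Since $P'=-PW'P$, Eq.~\eqref{gram} follows.

Eq.~\eqref{bad} is trivial for $\alpha=0$, so consider the $n$-th integrator. Set $D_\varrho=\operatorname{diag}(\varrho^n,\dots,\varrho)$. Then $W(r)=r^{-1}D_rW(1)D_r$. Hence, for $r\geq1$, the equality $U(x)=r$ means that $D_r^{-1}x\in\partial\mathcal V$. If $U(t)=\varrho\ge2$, the curve
\[
X(\xi)=D_\varrho^{-1}x(t+\varrho\xi),\qquad -1/(2C_1)\le\xi\le0,
\]
solves \eqref{lin}. It stays in the compact set $\bigcup_{1/2\le r\le3/2}D_r\partial\mathcal V$, which does not contain $0$. At the times corresponding to $\mathcal B$ we have $|X_1|\le(3/2)^n\eta$.

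Suppose that \eqref{bad} fails. By the Arzel\`a--Ascoli theorem, a sequence of such curves converges uniformly to a Lipschitz curve $X$ in the same compact set, with $\dot X_i=X_{i+1}$ for $i<n$, and such that $\{X_1=0\}$ has positive measure. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So $X_2,\dots,X_n$ vanish almost everywhere on $\{X_1=0\}$. This contradicts $X\ne0$.

\subsection{End of the proof of Theorem~\ref{th-pwa}}

Let $Q=\{x\ne0:\ x_1=0,\ x_2,\dots,x_n\ge0\}$. For $x\in Q$, the polynomial
\[
y_x(t)=\sum_{j=1}^{n-1}x_{j+1}\frac{t^j}{j!}-\frac{t^n}{n!}
\]
has a unique positive zero $\tau(x)$. It is positive before that zero and negative after it. The function $\tau$ is continuous, $\tau(D_\varrho x)=\varrho\tau(x)$, and $Q_1=\{x\in Q:\tau(x)=1\}$ is compact.

For $x\in Q_1$, set $\Psi(x)=-(y_x,\dot y_x,\dots,y_x^{(n-1)})(1)$. We have
\[
n!\,y_x(t)=\sum_{i=1}^{n-1}c_it^i-t^n,\qquad c_i\ge0,\quad\sum_ic_i=1 .
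\]
Expanding at $t=1$ gives
\[
n!\,y_{\Psi(x)}(t)=\sum_{j=1}^{n-1}m_jt^j-t^n,\qquad
m_j=\binom nj-\sum_ic_i\binom ij\ge\binom{n-1}{j-1}.
\]
So the last $n-1$ coordinates of $\Psi(x)$ are positive. Moreover, for $n\ge3$,
\[
n!\,y_{\Psi(x)}(2)\ge2(3^{n-1}-2^n)>0,
\]
and thus $\tau(\Psi(x))>2$.

Write $N(x)=D_{\tau(x)}^{-1}x$. Let $2\eta>0$ be the minimum over $Q_1$ of the second coordinate of $N(\Psi(x))$, and set $K=\{x\in Q_1:x_2\ge\eta\}$. We claim that, for $\varrho$ large, every undisturbed trajectory starting in $\pm D_\varrho K$ meets $\mp D_{\varrho'}K$ for some $\varrho'\ge2\varrho$. Iterating the claim gives an unbounded trajectory.

The two signs are treated in the same way. Suppose that the claim fails for trajectories $x^j$ starting in $D_{\varrho_j}K$, with $\varrho_j\to\infty$. The curves $X^j(t)=D_{\varrho_j}^{-1}x^j(\varrho_jt)$ solve \eqref{lin}. Along a subsequence they converge uniformly on $[0,2]$ to a solution $X$ of \eqref{lin} with $X(0)=x\in K$.

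At a time where $X_1\ne0$, the first coordinate of $x^j$ has order $\varrho_j^n$, while the others are $O(\varrho_j^{n-1})$. By \eqref{relay}, the control at that time tends to $-\sign(X_1)$. Hence $X_1^{(n)}=-\sign(X_1)$ on $\{X_1\ne0\}$. Since $X_2(0)>0$, it follows that $X_1=y_x$ on $[0,1]$ and that $X(1)=-\Psi(x)$.

In particular $X_2(1)<0$, so $X_1$ changes sign at $t=1$. There are therefore times $t_j\to1$ with $X_1^j(t_j)=0$, and $-X^j(t_j)\to\Psi(x)$. For large $j$, the point $-X^j(t_j)$ lies in $Q$, its value of $\tau$ exceeds $2$, and its image by $N$ lies in $K$. This contradicts the choice of $x^j$ and proves the claim.

\end{document}
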